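# Tight Data Dependent Bounds for Medoid Identification via Two-Sided Sequential Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

The medoid of a dataset is its most central member, the one with the least total distance to the rest. Correlated Sequential Halving finds it with about $H$ distance queries, where the hardness $H$ is quadratic in the inverse gaps. Baharav and Tse left open whether there is a data dependent lower bound beyond $\Omega(n)$. We show that no such bound can exceed $\tilde O(n+\sqrt{nH})$, on any dataset, and that this ceiling is attained. For every dataset whose distances are within a factor $3/2$ of each other and whose gaps are not too small, we determine the best possible bound up to logarithms: it is *linear* in the inverse gaps. Behind these results is a tight trade-off. In a known space of $2^b$ points, eliminating $m$ rivals of difficulty $\kappa$ takes $\tilde\Theta(n+\min\{mn,\ m\kappa^2,\ \sqrt b\,m\kappa+b\kappa^2\})$ queries in the worst case. Thus Correlated Sequential Halving is minimax optimal on unrestricted data, while no algorithm is close to instance optimal.

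## 1 Introduction

A common way to summarize a large dataset is to pick out its most central point. Formally, let $x_1,\dots,x_n$ lie in a space $\mathcal U$ with a distance function $d$, which need not be a metric, and write $D_{ij}=d(x_i,x_j)$. The medoid is the point minimizing

$$\theta_i=\frac1n\sum_{j=1}^n D_{ij}.$$

An algorithm does not see the points. It learns about them by querying entries of $D$, and its cost is the number of queries. When bounding this cost we assume that the medoid is unique, call it point $1$, and set $\Delta_i=\theta_i-\theta_1$ for each *rival* $i\ne1$.

Bandit algorithms avoid reading all $n^2$ entries by estimating the $\theta_i$ from random reference points [2]. Baharav and Tse [1] improved on this by giving all candidates the same references. Let $\rho_i\sigma$ be the least sub-Gaussian constant of the centered version of $D_{1J}-D_{iJ}$, for $J$ uniform on $[n]$. Their algorithm, Correlated Sequential Halving (corrSH), needs $\tilde O(n+H)$ queries, where

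$$H=\sigma^2\tilde H_2=\max_{i\ge2}\frac{i\,\rho_{(i)}^2\sigma^2}{\Delta_{(i)}^2}$$

and the rivals are sorted by decreasing $\rho_i/\Delta_i$.

For independent Gaussian or Bernoulli arms, the analogous quantity is essentially a lower bound on each individual instance. This holds for fixed budget algorithms that know the instance up to a permutation [4], and for algorithms that must be correct on all instances [5]. For medoids, finding any data dependent lower bound, in terms of the $\rho_i$ or of larger scale structure, was left open in [1, Section 2.1 and Appendix B].

### 1.1 Contribution

We show that the bandit analogy fails on every dataset, and we find the bound that replaces it.

1. **A ceiling.** On no dataset can a lower bound of either of the above types exceed $\tilde O(n+\sqrt{nH})$. This is essentially the geometric mean of the trivial lower bound and the upper bound of [1]. Some datasets attain it (Theorem 3.1).
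2. **The correct bound.** Suppose all distances are within a factor $3/2$ of each other and $D_{1i}/\Delta_i\le\sqrt n$ for all rivals. Then the complexity of that particular dataset is $\tilde\Theta(\sum_i\rho_i\sigma/\Delta_i)$, with first powers in place of squares (Theorem 3.1).
3. **The full trade-off.** We determine the minimax complexity, up to logarithms, for every difficulty profile and every size $2^b\ge n$ of the underlying space (Theorems 2.1 and 2.2). For large $b$ it matches the guarantee of corrSH.
4. **No instance optimality.** The best competitive ratio is $\tilde\Theta(\sqrt n)$ when distances are within a factor $3/2$. Over all metrics it is $\Omega(n)$, no better than brute force (Theorem 3.2).

These are results about queries. Our algorithm searches exhaustively over points of $\mathcal U$, and is not meant to be fast in wall clock time. We have not optimized logarithmic factors.

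### 1.2 Theoretical Basis

We first give the intuition, which is made rigorous in Appendix A. Each pull of a stochastic arm contains fresh randomness. In contrast, the $ms$ distances between $m$ candidates and $s$ references are determined by $(m+s)b$ bits. So $B$ random queries suffice to predict all but a fraction of about $(m+s)b/B$ of them.

We use the prediction as a control variate. To estimate its error we keep half as many references, spend another $B$ queries on a better prediction, and repeat. At $s=B/m$ we can read everything that remains. A step with $s$ references adds a relative variance of about $(m+s)b/(Bs)$, so the total is about $m^2b/B^2+b/B$. Relative accuracy $1/\kappa$ therefore costs

$$B\approx\sqrt b\,m\kappa+b\kappa^2,$$

compared with $m\kappa^2$ for correlated sampling. The algorithm thus halves on both sides: candidates in an outer loop, and references in an inner one.

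Two obstacles remain. The prediction errors could all fall in the row of the medoid. They could also be much larger than the differences $D_{1j}-D_{ij}$, which would destroy the benefit of correlation. We handle the first by repeatedly refitting the badly predicted rows, and the second by clipping each pair of rows at its own scale.

### 1.3 Related Works

Comparing two candidate medoids on common random references goes back to Indyk [8]. Med-dit [2] introduced the bandit view, and corrSH [1] combined common references with Sequential Halving [3]. The lower bound of [7] for nearest neighbors restricts algorithms to uniform sampling.

The closest later work is that of Saad, Blanchard and Verzelen [6] on dependent arms that can be sampled simultaneously. For bounded rewards they eliminate arm $i$ at a cost of about $\min_j (V_{ij}/\Delta_{ij}^2+1/\Delta_{ij})$. Here $j$ ranges over better arms, and $\Delta_{ij}$ and $V_{ij}$ are the mean and variance of the difference. They also prove covariance dependent lower bounds. Their model draws a fresh reward vector in each round, so these do not cover algorithms that choose and revisit references. On the datasets of item 2, our results show that the variance term cannot appear in a lower bound for the individual dataset.

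Our benchmark for a single dataset is the unlabeled certificate complexity of Grossman, Komargodski and Naor [10]. The upper bound combines Occam's razor [11] with multilevel Monte Carlo [12, 13]. Gaining a square root by approximating first and sampling the residual is a familiar principle, seen for example in Hutch++ [14]. The lower bounds use the usual change of measure [5], adjacency labels for sparse graphs [15], block sensitivity [16], and the matching certificate used by Chang [9].

## 2 Two-Sided Sequential Halving

Throughout, $n\ge8$, $\log$ has base 2, $c$ and $C$ are positive absolute constants, and tildes hide only powers of $\log n$.

**Definition 1.** Let $R_{ik}=\max_j|D_{ij}-D_{kj}|$. The *difficulty* of rival $i$ is $\kappa_i=R_{1i}/\Delta_i\ge1$. The sorted difficulties are $\kappa_{(1)}\ge\dots\ge\kappa_{(n-1)}$.

In a metric, $R_{ik}=D_{ik}$. For any distance function, $\kappa_i$ is essentially the parameter of [1]:

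$$\frac{\rho_i\sigma}{\Delta_i}\le\kappa_i\le1+\sqrt{2\ln n}\,\frac{\rho_i\sigma}{\Delta_i}.\tag{1}$$

The left inequality is Hoeffding's lemma. For the right one, each value $x$ of $D_{1J}-D_{iJ}+\Delta_i$ has probability at least $1/n$, so $1/n\le\exp(-x^2/2\rho_i^2\sigma^2)$.

**Definition 2.** For $b,m,\kappa\ge1$, let

$$F_b(m,\kappa)=\min\left\{mn,\ \ m\kappa^2,\ \ \sqrt b\,m\kappa+b\kappa^2\right\},\qquad G_b=\max_{1\le m<n}F_b(m,\kappa_{(m)}).$$

The three terms are the costs of exact computation, of correlated sampling, and of halving the references.

Lemma A.2 constructs a routine $\textsf{Compare}(S,\kappa)$ that makes $\tilde O(F_b(|S|,\kappa))$ queries. It returns estimates $Z_{ik}=-Z_{ki}$ satisfying

$$|Z_{ik}-(\theta_i-\theta_k)|\le R_{ik}/\kappa\qquad\text{for all }i,k\in S.\tag{2}$$

These estimates need not be consistent with any ordering of $S$, so the outer loop plays a tournament.

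> **Algorithm 1: Two-Sided Sequential Halving**
>
> **Input:** a work level $B\ge n$ and a space $\mathcal U$ with at most $2^b$ points.
>
> 1. Set $S\leftarrow[n]$.
> 2. While $|S|>1$:
>    - Let $\kappa$ be the largest number in $[1,n]$ with $F_b(|S|,\kappa)\le B$.
>    - Set $Z\leftarrow\textsf{Compare}(S,\kappa)$. If the routine aborts, return any point.
>    - Declare that $i$ beats $k$ if $Z_{ik}<0$, breaking ties by index.
>    - Keep the $\lceil|S|/2\rceil$ points of $S$ with the fewest losses.
> 3. Return the remaining point.

Running Algorithm 1 at several work levels gives our main upper bound, which needs no knowledge of the difficulties.

**Theorem 2.1.** *Let $\mathcal U$ have at most $2^b$ points, $b\ge1$, and an arbitrary distance function.*

*(a) There is an algorithm that, given $T$, makes at most $T$ queries and finds the medoid of any dataset in $\mathcal U$ with probability at least*

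$$1-3\exp\left(-\frac{T}{C\,G_b\log^9n}\right).$$

*(b) There is an algorithm that finds a medoid of every metric dataset, whether or not it lies in $\mathcal U$, with probability at least $1-n^{-6}$. On metric datasets in $\mathcal U$ it makes at most $C\,G_b\log^8n$ queries in expectation.*

*With $b=n$ the algorithms never consult $\mathcal U$, so the restriction to $\mathcal U$ can be dropped.*

The proof is in Appendix A. The endpoint $G_n=\max_m m\min(n,\kappa_{(m)}^2)$ is, up to logarithms, the budget that suffices in [1, Theorem 2.1].

### 2.1 Lower bounds

Call a dataset *concentrated* if all distances between different points lie in $[a,3a/2]$ for some $a>0$. Such a dataset is taken to be symmetric with zero diagonal, and so is a metric. A dataset *obeys* a profile $\bar\kappa_1\ge\dots\ge\bar\kappa_{n-1}$ if $\kappa_{(m)}\le\bar\kappa_m$ for all $m$.

**Theorem 2.2.** *Fix any profile with $\bar\kappa_{n-1}\ge48$.*

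*(a) There is a single concentrated dataset obeying the profile such that any algorithm with success probability $2/3$ on all its relabelings needs a budget of at least $c\max_mF_1(m,\bar\kappa_m)$.*

*(b) For every integer $\beta\ge1$ there is a metric space with at most $n^{\beta+1}$ points and the following property. Any algorithm with success probability $2/3$ on all concentrated datasets in this space that obey the profile needs a budget of at least $c\max_mF_\beta(m,\bar\kappa_m)$.*

The algorithm may know the space and choose its queries with full adaptivity. The proof is in Appendix B.

Use (a) when $\log n\le b<2\log n$, and (b) with $\beta=\lfloor b/\log n\rfloor-1$ otherwise. This gives the lower bound $\Omega(\max_mF_b(m,\bar\kappa_m)/\log n)$ for every $b\ge\log n$. So Theorem 2.1 is tight up to logarithms throughout this range. Table 1 shows a special case.

| What the algorithm knows | Worst case number of queries |
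|---|---|
| The dataset, up to relabeling | $\tilde\Theta(n\kappa)$ |
| A space of $2^b\ge n$ points containing it | $\tilde\Theta(n\kappa\min\{\sqrt b,\kappa\})$ |
| Nothing | $\tilde\Theta(n\kappa^2)$, attained by corrSH |

*Table 1: All rivals have difficulty at most $\kappa$, where $48\le\kappa\le\sqrt n$.*

## 3 Results for Individual Datasets

Call an algorithm *sound* if, on every metric on $n$ points, it returns a minimizer of $\theta$ with probability at least $9/10$. For a metric dataset $D$, define

$$Q(D)=\inf_{\text{sound }\mathcal A}\ \max_{\text{relabelings }D'\text{ of }D}\ \mathbb E[\text{number of queries of }\mathcal A\text{ on }D'].$$

This is the strongest lower bound about $D$ that holds for all sound algorithms. Let $\Lambda=\sum_{i\ne1}\min(n,\kappa_i)$.

**Theorem 3.1.**

*(a) For every dataset, with any distance function, some algorithm with budget $\tilde O(n+\sqrt{nH})$ succeeds with probability $9/10$ on all its relabelings. If the dataset is a metric, then also $Q(D)=\tilde O(n+\sqrt{nH})$.*

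*(b) For every $H_0\in[48^2n,\,n^3]$, some metric dataset has $H\le H_0$ and $Q(D)\ge c\sqrt{nH_0}$.*

*(c) Every concentrated dataset satisfies*

$$\Lambda/50\ \le\ Q(D)\ \le\ C\,(\Lambda+\kappa_{(1)}^2)\log^9n.$$

*In particular, $Q(D)=\tilde\Theta(\sum_{i\ne1}\kappa_i)$ whenever $\kappa_{(1)}\le\sqrt n$.*

Proofs for this section are in Appendix C.

### 3.1 Discussion on $\{\rho_i\}$

In a metric, taking $J=i$ in the proof of (1) gives

$$D_{1i}/\sqrt{2\ln n}\ \le\ \rho_i\sigma\ \le\ D_{1i}.$$

Thus $\rho_i\sigma$ is nearly the distance to the medoid, and the last claim of (c) reads $Q(D)=\tilde\Theta(\sum_i\rho_i\sigma/\Delta_i)$.

The ceiling in (a) also applies to arguments that use several datasets, such as one alternative instance per arm. Any $n^{O(1)}$ datasets lie in their disjoint union, for which $b=O(\log n)$. A single algorithm therefore meets the ceiling on all of them and all their relabelings. By Theorem 2.1, a lower bound of order $m\kappa^2$ for $m$ hard rivals requires a family that needs about $\min(m,\kappa^2)$ bits per point.

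### 3.2 Instance optimality

The algorithm attaining $Q(D)$ depends on $D$. The next result gives the price of using one algorithm for all datasets.

**Theorem 3.2.**

*(a) Some sound algorithm has expected cost $\tilde O(\sqrt n)\,Q(D)$ on every concentrated dataset. For $n\ge48^2$, every sound algorithm has expected cost $\tilde\Omega(\sqrt n)\,Q(D)$ on some concentrated dataset.*

*(b) For odd $n$, every sound algorithm has expected cost $\Omega(n^2)$ on some metric dataset with $Q(D)\le3n$.*

The example for (b) is suggested by the circle in [1, Appendix B.1], where the medoid lies between antipodal pairs. It has $\Lambda=\Omega(n^2)$, so the lower bound of Theorem 3.1(c) does not extend to all metrics.

## 4 Summary

The guarantee of Correlated Sequential Halving is optimal, up to logarithms, as a worst case statement about a difficulty profile. For an individual dataset the best possible lower bound is at most $\tilde O(n+\sqrt{nH})$, and for concentrated data with moderate gaps it is linear in the difficulties. The number of bits needed to describe a point governs the transition between the two.

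It remains open to characterize $Q(D)$ for all metrics, and to identify spaces in which the fitting step can be done efficiently.

# Appendices

## A Proof of Theorem 2.1

Let $L=\lceil20\ln n\rceil\ge42$. The function $F_b$ is continuous and nondecreasing in both arguments. For $v,v'\ge1$,

$$F_b(vm,v'\kappa)\le v\,v'^2F_b(m,\kappa),\qquad F_b(m,1)=m,\qquad F_b(m,\kappa)=mn\ \text{ for }\kappa\ge n.\tag{3}$$

In particular, $n-1\le G_b\le n^2$.

Our subroutines may abort. A subroutine *fails* if its output violates its specification, or if it aborts although the dataset lies in $\mathcal U$. The next two lemmas hold for every real matrix $D$, and their query bounds hold on every run.

We begin by predicting a submatrix, with a guarantee for each row.

**Lemma A.1.** *Let $S\subseteq[n]$ have size $m$, let $(j_1,\dots,j_s)$ be a list of references with repetitions allowed, and let $\eta\in(0,1]$. With $O(L^3b(m+s)/\eta)$ queries and failure probability at most $2nLe^{-L}$, one can output $P\in\mathbb R^{S\times[s]}$ such that each row $i$ has $P_{ip}\ne D_{ij_p}$ for at most $\eta s$ positions $p$.*

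*Proof.* Put $t=\lceil L/\eta\rceil$ and $N=3t\lceil(m+s)b+L\rceil$. Start with $A=S$ and repeat the following pass until $A$ is empty. Abort if $A$ is still nonempty after $L$ passes.

1. Query $N$ independent uniform cells of $A\times[s]$. Find $y\in\mathcal U^A$ and $z\in\mathcal U^s$ such that $d(y_i,z_p)=D_{ij_p}$ on all these cells. Abort if none exist.
2. For each $i\in A$, query $t$ fresh independent uniform cells of row $i$. If all agree with the fit, set $P_{ip}=d(y_i,z_p)$ for every $p$ and remove $i$ from $A$.

The cost is at most $L(N+mt)=O(L^3b(m+s)/\eta)$. A row with error fraction above $\eta$ passes step 2 with probability at most $e^{-L}$. So the output violates the specification with probability at most $mLe^{-L}$.

Now suppose the dataset lies in $\mathcal U$. Then step 1 never aborts. There are at most $2^{(m+s)b}$ pairs $(y,z)$. A pair that is wrong on more than a $1/(3t)$ fraction of $A\times[s]$ survives step 1 with probability at most $e^{-N/(3t)}$. Hence, except with probability $e^{-L}$, the chosen pair has error fraction at most $1/(3t)$.

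A row stays in $A$ with probability at most $t$ times its own error fraction. So each pass multiplies the expected size of $A$ by at most $1/3+e^{-L}\le1/e$. The probability of aborting is therefore at most $me^{-L}$. ∎

We now halve the references.

**Lemma A.2.** *For $|S|=m$ and $\kappa\ge1$, there is a routine $\textsf{Compare}(S,\kappa)$ that outputs an antisymmetric $Z$ satisfying (2). It makes $O(L^7F_b(m,\kappa))$ queries and fails with probability at most $n^{-8}$. If $\kappa\ge n$, its output is exact.*

*Proof.* If $F_b(m,\kappa)=mn$, read the rows of $S$ in full.

Otherwise, if $F_b(m,\kappa)=m\kappa^2$, average $D_{iJ}-D_{kJ}$ over $\lceil2L\kappa^2\rceil$ common independent uniform references. By Hoeffding's inequality, each pair violates (2) with probability at most $2e^{-L}$. When $b=n$, one of these two cases always applies.

In the remaining case $F_b(m,\kappa)=\sqrt b\,m\kappa+b\kappa^2$ and $\kappa<n$.

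*Clipping.* Draw $\lceil2L\kappa\rceil$ independent uniform references and query them against all of $S$. Let $\hat R_{ik}\le R_{ik}$ be the largest observed value of $|D_{ij}-D_{kj}|$. For $v\in\mathbb R^S$, let $\psi_{ik}(v)$ be $v_i-v_k$ clipped to $[-\hat R_{ik},\hat R_{ik}]$.

Fix a pair, and drop the subscripts from $\psi$, $R$ and $\hat R$. We may assume $R>0$, since otherwise the estimate below is exactly right. Except with probability $e^{-L}$, the sample contains one of the $\lceil n/(2\kappa)\rceil$ references with the largest $|D_{ij}-D_{kj}|$. Then fewer than $n/(2\kappa)$ references are clipped, so

$$\Big|\frac1n\sum_j\psi(D_{\cdot j})-(\theta_i-\theta_k)\Big|\le\frac R{2\kappa}.\tag{4}$$

*The estimator.* Put $u=2\kappa L$ and $s_*=\lceil6L\sqrt b\,u\rceil$. Let $h\ge0$ be the least integer with $2^hs_*\ge2Lu^2$. Then $h\le\lceil\log u\rceil$, and $u<2nL$ gives $h+1\le L$. Define

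$$s_\ell=2^{h-\ell}s_*\quad(0\le\ell\le h),\qquad\eta_\ell=\frac{s_{\ell+1}}{32Lu^2}<1\quad(0\le\ell<h).$$

Let $\mathcal J_0$ be a list of $s_0$ independent uniform references. For $\ell=0,\dots,h-1$, do the following in order.

1. Obtain a prediction $P_\ell$ on $S\times\mathcal J_\ell$ from Lemma A.1 with parameter $\eta_\ell$. Abort if that call aborts.
2. Form $\mathcal J_{\ell+1}$ by drawing $s_{\ell+1}$ independent uniform positions of $\mathcal J_\ell$.

Finally, query all of $S\times\mathcal J_h$ and call the result $P_h$. Each position of $\mathcal J_{\ell+1}$ inherits a column of $P_\ell$ from the position it was drawn from. Write $\mathrm{avg}_\ell$ for the average over $\mathcal J_\ell$, apply $\psi$ column by column, and set

$$Z_{ik}=\mathrm{avg}_0\,\psi(P_0)+\sum_{\ell=1}^h\mathrm{avg}_\ell\big[\psi(P_\ell)-\psi(P_{\ell-1})\big].$$

This is antisymmetric in $i$ and $k$, and the same queries serve all pairs.

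*Accuracy.* Let $e_\ell=\psi(D)-\psi(P_\ell)$, a function on the positions of $\mathcal J_\ell$. Since $e_h=0$, rearranging gives

$$Z_{ik}=\mathrm{avg}_0\,\psi(D)+\sum_{\ell=0}^{h-1}\big(\mathrm{avg}_{\ell+1}\,e_\ell-\mathrm{avg}_\ell\,e_\ell\big).\tag{5}$$

Since $s_0\ge2Lu^2$, Hoeffding's inequality puts the first term within $R/u$ of $\frac1n\sum_j\psi(D_{\cdot j})$, except with probability $2e^{-L}$.

For term $\ell$ of the sum, condition on everything up to the construction of $P_\ell$, and suppose that $P_\ell$ meets its specification. Then $|e_\ell|\le2R$, and $e_\ell$ is nonzero on at most a $2\eta_\ell$ fraction of positions. The term is thus an average of $s_{\ell+1}$ independent centered variables, each bounded by $4R$ and with variance at most $8\eta_\ell R^2$. By Bernstein's inequality, its absolute value exceeds $R/u$ with probability at most

$$2\exp\left(-\frac{s_{\ell+1}}{16\eta_\ell u^2+8u/3}\right)\le2e^{-L}.$$

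Here we used that both summands of the denominator are at most $s_{\ell+1}/(2L)$.

Outside these events, (4) and (5) bound the error by $R/(2\kappa)+(h+1)R/u\le R/\kappa$. Summing over pairs and over the calls to Lemma A.1, the failure probability is at most

$$\tbinom n2(1+2L)e^{-L}+2nL^2e^{-L}\le4n^2L^2e^{-L}\le n^2e^{-L/2}\le n^{-8}.$$

*Cost.* Since $s_\ell\ge s_*$, each level $\ell<h$ costs

$$O\big(L^4bu^2(m/s_\ell+1)\big)=O\big(L^3\sqrt b\,mu+L^4bu^2\big)=O\big(L^6F_b(m,\kappa)\big).$$

There are at most $L$ levels. Clipping and the last level together cost $O(L^2\sqrt b\,m\kappa)$. ∎

Next we show that the medoid survives every round of the outer loop.

**Lemma A.3.** *Algorithm 1 makes $O(L^8B)$ queries. If the dataset lies in $\mathcal U$, $B\ge16G_b$, and no call to $\textsf{Compare}$ fails, then it returns the medoid.*

*Proof.* There are $\lceil\log n\rceil$ rounds, each costing $O(L^7B)$.

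Consider a round with $1\in S$ and $|S|=m$, and let $q=\lceil m/4\rceil$. By (3),

$$F_b(m,2\kappa_{(q)})\le16F_b(q,\kappa_{(q)})\le B.$$

So the algorithm chooses $\kappa\ge\min(n,2\kappa_{(q)})$. If $\kappa=n$, the comparisons are exact and the medoid has no losses. Otherwise, each rival with $\kappa_i\le\kappa_{(q)}$ has $Z_{1i}\le-\Delta_i+R_{1i}/\kappa\le-\Delta_i/2$. In both cases the medoid has at most $q-1$ losses.

If $v$ points each have at most $q-1$ losses, counting the games among them gives $\binom v2\le v(q-1)$. Hence $v\le2q-1\le\lceil m/2\rceil$, and all these points are kept. ∎

*Proof of Theorem 2.1(a).* Use the work levels $B=2^kn$ for $0\le k\le\lceil\log n\rceil+5$. There are at most $L$ of them, and one lies in $[16G_b,32G_b)$.

A run of Algorithm 1, followed by exact evaluation of $\theta$ at its output, costs at most $C_1L^8B$ for some constant $C_1$. Perform $\lfloor T/(C_1L^9B)\rfloor$ independent runs at each level. Return the output with the smallest $\theta$, or any point if there were no runs. The total cost is at most $T$.

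At the level in $[16G_b,32G_b)$, each run misses the medoid with probability at most $n^{-7}<1/e$. So the error probability is at most $\exp(1-T/(32C_1L^9G_b))$. ∎

*Proof of Theorem 2.1(b).* We verify a proposed medoid $x$ at level $B$ as follows. Read row $x$, which reveals $R_{ix}=D_{ix}$ for every $i$. Set $A=[n]\setminus\{x\}$. For $\kappa=1,2,4,\dots,2^{\lceil\log n\rceil}$:

1. Reject if $F_b(|A|+1,\kappa)>B$.
2. Call $\textsf{Compare}(A\cup\{x\},\kappa)$, and reject if it aborts.
3. Delete each $i\in A$ with $Z_{ix}>D_{ix}/\kappa$. In the last stage, where $Z$ is exact, delete each $i$ with $Z_{ix}>0$.
4. Accept if $A$ is empty.

Reject if $A$ is never emptied. Verification costs $O(L^8B)$.

The full algorithm runs Algorithm 1 and verifies its output for $B=n,2n,4n,\dots$, as long as $B\le n^2$. It stops at the first acceptance. If there is none, it reads all of $D$. There are at most $n^2$ calls to $\textsf{Compare}$, so with probability at least $1-n^{-6}$ none fails. Assume this from now on.

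On any metric, each deleted $i$ has $\theta_i>\theta_x$ by (2). So the output is correct.

Suppose the dataset lies in $\mathcal U$ and $B\ge32G_b$. Then $x=1$ by Lemma A.3. A rival that survives stage $\kappa/2$ satisfies $\Delta_i\le4D_{1i}/\kappa$. So every rival entering stage $\kappa$ has $\kappa\le4\kappa_i$, and this also holds at $\kappa=1$. If $v\ge1$ rivals enter the stage, then

$$F_b(v+1,\kappa)\le F_b(2v,4\kappa_{(v)})\le32G_b\le B.$$

Hence verification never rejects early, and it accepts by the last stage.

The costs of the levels form a geometric series with sum $O(L^8G_b)$. If no level reaches $32G_b$, then $n^2=O(G_b)$ and the same bound holds. Finally, we never repeat a query, so runs containing a failure add at most $n^2\cdot n^{-6}$ to the expected cost. ∎

## B Lower bounds

### B.1 From binary matrices to metrics

Let $M\in\{0,1\}^{m\times K}$ with $2\le m\le n/2$ and $K\le n/2$. Designate $m$ of the $n$ points as *candidates*. Among the others, form $K$ disjoint groups of size $g=\lfloor n/(2K)\rfloor\ge n/(4K)$. Define the distance between different points to be

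- $6+M_{ik}$ between candidate $i$ and a point of group $k$;
- $6$ for every other pair containing a candidate;
- $9$ between two non-candidates.

This dataset is concentrated. Each distance query can be simulated with at most one query to $M$.

A candidate whose row has $w$ ones has $n\theta=6(n-1)+gw\le6(n-1)+n/2$. A non-candidate has $n\theta\ge6(n-1)+3(n/2-1)$. So every non-candidate has gap at least $1/2$ and difficulty at most $14$.

Suppose one row has $w-r$ ones, with $r\ge1$, and all other rows have $w$. Then that row is the medoid, and each other candidate has

$$\kappa_i=\frac{6n}{gr}\le\frac{24K}r.\tag{6}$$

### B.2 Two hard distributions

In both constructions below, $\mathbb P_0$ is a null distribution and row $i$ is the lightest row under $\mathbb P_i$. The *average success* of an algorithm is $\frac1m\sum_i\mathbb P_i(\text{output }i)$. We assume that no cell is queried twice.

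For the first construction, let $r\ge1$ be an integer with $w=r^2\le K/2$. Split the rows into as few blocks as possible, each of size at most $\lfloor K/(2w)\rfloor$. Under $\mathbb P_0$, the rows of each block have uniformly random disjoint supports of size $w$, and the blocks are independent. The distribution $\mathbb P_i$ is the same, except that row $i$ has support size $w-r$.

**Lemma B.1.** *With at most $mK/48000$ queries, the average success is at most $0.65$.*

*Proof.* Fix $i$. The rows other than $i$ have the same law under $\mathbb P_0$ and $\mathbb P_i$. Condition on them and on the algorithm's random bits.

The support of row $i$ is then uniform among the $K'$ columns unused by the rest of its block, where $K'\ge K/2+w\ge2w$. However these cells are chosen, the answers are draws without replacement from an urn of size $K'$. The urn has $w$ ones under $\mathbb P_0$ and $w-r$ ones under $\mathbb P_i$.

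Let $t=\lfloor K/2400\rfloor\le K'/1200$. Suppose $p<t$ draws have produced $X$ ones. The next draw is a one with probability $\alpha_0=(w-X)/(K'-p)\le2/3$ under $\mathbb P_0$, and $\alpha_1=(w-r-X)/(K'-p)$ under $\mathbb P_i$. Since $K'-p\ge3K'/4$, the Bernoulli divergence in nats satisfies

$$\mathrm{KL}(\alpha_1\|\alpha_0)\le\frac{(\alpha_1-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\le\frac{4w}{K'(w-X)}.$$

Under $\mathbb P_i$ we have $w-X\ge1$, and $X$ is hypergeometric with mean and variance at most $w/4$. Chebyshev's inequality gives $\mathbb P_i(X>w/2)\le4/w$, so $\mathbb E_i[1/(w-X)]\le6/w$. By the chain rule, the first $t$ draws have divergence at most $24t/K'\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $N_i$ be the number of queries to row $i$. The event that $N_i>t$ or the output is $i$ is determined by the first $t$ draws. Hence

$$\mathbb P_i(\text{output }i)\le\mathbb P_0(\text{output }i)+\mathbb P_0(N_i>t)+0.1.$$

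With budget $T$ we have $\sum_i\mathbb P_0(N_i>t)\le T/(t+1)\le2400T/K\le m/20$. Averaging over $i$ gives at most $1/m+0.05+0.1\le0.65$. ∎

The second construction uses a counting bound that we will need again in Appendix C.

**Lemma B.2.** *Let $W$ be a random set of cells such that, for every $p\ge1$, any $p$ given cells all lie in $W$ with probability at most $(e/K)^p$. Then $T$ adaptive membership queries find at most $20T/K$ elements of $W$ in expectation.*

*Proof.* Fix the algorithm's random bits, and put $\mu=eT/K$. The times of the first $p$ hits determine all answers up to the $p$-th hit, and hence determine which cells were hit. So the probability of at least $p$ hits is at most $\binom Tp(e/K)^p\le\mu^p/p!$.

Sum over $p\ge1$. If $\mu\le1$, the sum is at most $2\mu$. Otherwise, bound the terms with $p\le2e\mu$ by $1$ and the rest by $2^{-p}$, which gives $2e\mu+1$. In both cases the sum is at most $7\mu\le20T/K$. ∎

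For the second construction, let $K$ divide $m$. Under $\mathbb P_0$, the matrix is uniform among those with a single one in each row and $m/K$ ones in each column. To obtain $\mathbb P_i$, erase the one in row $i$.

**Lemma B.3.** *With at most $mK/200$ queries, the average success is at most $0.6$.*

*Proof.* Under $\mathbb P_0$, any $p$ given cells in distinct rows are all ones with probability at most

$$\frac{(m/K)^p}{m(m-1)\cdots(m-p+1)}\le(e/K)^p.$$

Two cells in the same row are never both ones. So by Lemma B.2, the algorithm finds at most $m/10$ ones in expectation.

Couple $\mathbb P_0$ and $\mathbb P_i$ through the erasure. The two runs coincide unless the null run finds the one in row $i$. So the average success is at most $1/m+1/10$. ∎

### B.3 Proof of Theorem 2.2

Take $\beta=1$ for part (a). Let $m_0$ maximize $F_\beta(m_0,\bar\kappa_{m_0})$, and set

$$m=\min(m_0+1,\lfloor n/2\rfloor),\qquad\lambda=\lfloor\min(\bar\kappa_{m_0}/24,\ n/2)\rfloor\ge2.$$

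Then $m\ge m_0/2$ and $\lambda\ge\min(\bar\kappa_{m_0},n)/48$. By (3), it suffices to prove a lower bound of $\Omega(F_\beta(m,\lambda))$. By (6), a construction with at most $m$ rows and $K/r\le\lambda$ obeys the profile.

*Part (b).* Use Lemma B.1 with

$$r=\left\lfloor\min\left\{\frac\lambda2,\ \frac n{2\lambda},\ \max\Big(\sqrt\beta,\ \frac{\beta\lambda}{4m}\Big)\right\}\right\rfloor\ge1,\qquad K=r\lambda.$$

Then $2r^2\le K\le n/2$ and $mK\ge F_\beta(m,\lambda)/16$, which gives the required number of queries. It remains to place all these datasets in one small space.

If $r\le\sqrt\beta$, each row has at most $\beta$ ones. Replace each candidate by one copy for each subset of $[K]$ of size at most $\beta$. A copy is at distance 7 from the points of the groups in its subset.

Otherwise $r\le\beta\lambda/(4m)$. The block size $\lfloor\lambda/(2r)\rfloor$ is at least $\lambda/(4r)\ge m/\beta$. So there are at most $\beta$ blocks, and each column has at most $\beta$ ones. Replace each group point by one copy for each subset of $[m]$ of size at most $\beta$. A copy is at distance 7 from the candidates in its subset.

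In both cases, the remaining distances are 6 for pairs containing a candidate and 9 otherwise. The result is a metric space with at most $n(n/2+1)^\beta\le n^{\beta+1}$ points. It contains every dataset in the support of every $\mathbb P_i$.

*Part (a).* If $\lambda\ge4m$, the construction above has $r\le\lambda/(4m)$ and hence a single block. All matrices in the supports of $\mathbb P_1,\dots,\mathbb P_m$ then agree up to row and column permutations. They therefore give relabelings of one dataset.

If $\lambda<4m$, use Lemma B.3 with $K=\min(\lambda,m)\ge\lambda/4$ columns and $K\lfloor m/K\rfloor\ge m/2$ rows. Again all the matrices agree up to permutations, and (6) applies with $r=1$. The resulting bound is $\Omega(m\lambda)$, and $F_1(m,\lambda)\le5m\lambda$. ∎

## C Proofs for Section 3

We use one observation repeatedly. Suppose a sound algorithm has expected cost at most $T$ on each member of a family of metric datasets. Stopping it after $5T$ queries leaves success probability at least $0.7$ on that family. So Theorem 2.2 also bounds the expected cost of sound algorithms.

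### C.1 Proof of Theorem 3.1

*(a)* Apply Theorem 2.1 with $\mathcal U$ equal to the dataset itself and $b=\log n$. Every relabeling lies in $\mathcal U$, and $G_b\le G_1\log n$. Also,

$$F_1(m,\kappa)\le m\kappa+\min(mn,\kappa^2)\le2\sqrt{n\cdot m\kappa^2}.$$

By (1), $m\kappa_{(m)}^2\le2n+4H\ln n$ for every $m$. Hence $G_1=O(n+\sqrt{nH\log n})$.

*(b)* Apply Theorem 2.2(a) with the constant profile $\bar\kappa=\sqrt{H_0/n}\in[48,n]$. By (1), the resulting dataset has $H\le n\bar\kappa^2=H_0$. Moreover, $F_1(n-1,\bar\kappa)\ge(n-1)\bar\kappa$.

*(c)* We have $F_1(m,\kappa_{(m)})\le m\min(n,\kappa_{(m)})+\kappa_{(m)}^2\le\Lambda+\kappa_{(1)}^2$. The upper bound now follows as in (a).

For the lower bound, call a set of pairs *sensitive* if changing only those distances can produce a metric in which point 1 is not a medoid. A sound algorithm outputs 1 with probability at least $0.9$ on $D$, and at most $0.1$ on the changed metric. So on $D$ it queries each sensitive set with probability at least $0.8$.

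Any symmetric assignment of distances in $[3a/4,3a/2]$ is a metric. Fix a rival $i$. The set of all pairs containing $i$ is sensitive, as we see by setting these distances to $3a/4$.

Next, let $k_i=\lfloor4n\Delta_i/a\rfloor+1$. Any $k_i$ pairs $\{i,j\}$ with $j\notin\{1,i\}$ also form a sensitive set. Indeed, lowering these distances by $a/4$ lowers $\theta_i$ by more than $\Delta_i$ and leaves $\theta_1$ unchanged.

Since $\Delta_i\le3a/(2\kappa_i)$, we have $k_i\le7n/\min(n,\kappa_i)$. So the pairs containing $i$ include at least

$$\max\Big(1,\Big\lfloor\frac{n-2}{k_i}\Big\rfloor\Big)\ge\frac{n-2}{2k_i}\ge\frac3{56}\min(n,\kappa_i)$$

disjoint sensitive sets. Each query involves at most two rivals. The expected cost is therefore at least $\frac12\cdot\frac45\cdot\frac3{56}\Lambda\ge\Lambda/50$. ∎

### C.2 Proof of Theorem 3.2

*(a)* Theorem 2.1(b) with $b=n$ gives a single sound algorithm with expected cost $\tilde O(G_n)$. Since $\min(n,\kappa^2)\le\sqrt n\min(n,\kappa)$, every concentrated dataset has $G_n\le\sqrt n\,\Lambda\le50\sqrt n\,Q(D)$.

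Conversely, apply Theorem 2.2(b) with $\beta=n$ and the constant profile $\sqrt n$. Every sound algorithm has expected cost $\Omega(n^2)$ on some concentrated dataset with $\kappa_{(1)}\le\sqrt n$. By Theorem 3.1(c), that dataset has $Q(D)=\tilde O(n^{3/2})$.

*(b)* Write $n=2k+1$. Take a center $o$ and leaves $1,\dots,2k$, and put $\varepsilon=1/(4n)$ and $\varepsilon_i=i\varepsilon/n$. For a perfect matching $W$ of the leaves, define $D^W$ by

$$D_{oi}=1+\varepsilon_i,\qquad D_{ij}=\begin{cases}2+\varepsilon_i+\varepsilon_j&\text{if }\{i,j\}\in W,\\ 1+\varepsilon&\text{for other pairs of leaves.}\end{cases}$$

Each triangle contains at most one matched pair, and its length is at most the sum of the other two sides. So $D^W$ is a metric. The center has total distance less than $n$ and each leaf has total distance at least $n$. Thus $o$ is the unique medoid.

We first show that $Q(D^W)\le3n$. On any relabeling, reading one row locates $o$. The row of $o$ then identifies every leaf, since the $\varepsilon_i$ are distinct. Query the $k$ matched pairs and check that $D_{ij}=D_{oi}+D_{oj}$ for each. If these checks pass on any metric, then every point $x$ satisfies

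$$n\theta_x\ge\sum_{\{i,j\}\in W}(D_{xi}+D_{xj})\ge\sum_{\{i,j\}\in W}D_{ij}=n\theta_o,$$

so $o$ can be returned. If any answer is unexpected, read the whole matrix. This algorithm is sound and makes at most $3n$ queries on relabelings of $D^W$.

Now take any sound algorithm. Shortening one matched pair to length $1/2$ preserves the triangle inequality. It gives each endpoint total distance at most $(n-2)(1+\varepsilon)+1/2<n-1$, so $o$ is no longer a medoid. Hence on $D^W$ the algorithm queries each matched pair with probability at least $0.8$.

Suppose its expected cost is at most $T$ for every $W$. Stopped after $10T$ queries, it still finds at least $0.7k$ matched pairs in expectation. A uniformly random $W$ contains $p\le k$ given pairs with probability at most

$$\frac1{(2k-1)(2k-3)\cdots(2k-2p+1)}\le\frac1{k(k-1)\cdots(k-p+1)}\le(e/k)^p.$$

Each distance query can be simulated with one membership query to $W$. So Lemma B.2 gives $0.7k\le200T/k$, and $T=\Omega(n^2)$. ∎
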